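# Minimax Calibration Distance with Finitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to reach the $\Theta(\sqrt T)$ minimax rate of calibration distance in sequential binary prediction. A forecaster has $N$ states and may read the round number for free. For all $T$ and $N$, the optimal worst-case distance of a deterministic forecaster is $\Theta(\sqrt T+T/\sqrt N)$. For randomized forecasters whose state is determined by the public history, the optimal expected distance against a past-adaptive adversary is $\Theta(\sqrt T+T/N)$. With an unlimited private seed and a fixed outcome string, the optimal expected distance per round falls to $\Theta(1/N^2)$ as $T\to\infty$. Even then, distance $O(\sqrt T)$ requires $\Omega(\sqrt T)$ states. Thus, up to a sufficiently large constant factor, the minimax rate takes $\log_2T+O(1)$ bits deterministically and $\frac12\log_2T+O(1)$ bits in either randomized protocol. The deterministic lower bound uses two affine witnesses to expose an approximate counter inside every calibrated forecaster. The full tradeoff with a private seed remains open.

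## 1 Introduction

Calibration distance is the total amount by which forecasts must be moved to agree exactly with the observed frequencies [3]. Qiao and Zheng showed that it can be kept to $O(\sqrt T)$ in expectation over $T$ adversarial binary outcomes [15], and Arunachaleswaran, Collina, Roth, and Shi achieved this deterministically [2]. The manuscript *Minimax Calibration Distance under Simultaneous Play* [14] proves a matching lower bound against adaptive adversaries. Ji and Gu prove one against fixed strings [10]. Randomization therefore has no effect on the order of the minimax value.

The algorithm of [14] stores one bias for each of about $\sqrt T$ grid points. We ask how far this memory can be reduced, and what distance is achievable with less. Here randomization does matter.

**Our results.** Every deterministic $N$-state forecaster incurs distance $\Omega(T/\sqrt N)$ on some string, even if its rules change arbitrarily from round to round. Together with the square-root bound, this is tight for every $T$ and $N$. In particular, the minimax rate requires $\Omega(T)$ states, although about $\sqrt T$ forecast values suffice.

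For the behavioral-kernel forecasters of [14], restricted to $N$ states, the corresponding term is $T/N$. If a forecaster may reread a private seed and the string is fixed in advance, the term becomes $T/N^2$ once $T$ is sufficiently large in terms of $N$. The seed nevertheless saves only a constant factor in the number of states needed for distance $O(\sqrt T)$.

**Proof ideas.** In the deterministic lower bound, the adversary chooses each outcome by comparing the forecast with one of two thresholds $\theta\pm w$. Unless an affine witness grows, this choice drives a certain statistic up or down like a counter. Following that counter for order $1/w$ rounds takes order $1/w$ states with forecasts near $\theta$, whereas a typical $\theta$ has only $O(Nw)$ such states. If $w$ is a small multiple of $N^{-1/2}$, two paths with very different counter values must merge. Because the number of ones is an integer, their total residuals then differ by a constant. These differences accumulate over successive blocks.

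For seeded forecasters, we let the outcome probability drift slowly and compare two independent runs to bound how fast a small machine can respond. The long-horizon construction uses the seed to guess a sample, which can be verified with two states.

## 2 Protocols and main results

This section fixes the loss and the memory model, then states the tradeoffs. Implicit constants are absolute unless a subscript indicates otherwise.

### 2.1 Calibration distance

For $y\in\{0,1\}^T$, let $\mathcal C(y)$ consist of all $r\in[0,1]^T$ with $\sum_{t:r_t=z}(y_t-z)=0$ for every $z$. Let $\mathcal F_1$ be the class of $1$-Lipschitz functions $[0,1]\to[-1,1]$. For $p\in[0,1]^T$, define

$$\operatorname{CalDist}(p,y):=\min_{r\in\mathcal C(y)}\sum_{t=1}^T|p_t-r_t|,\qquad \operatorname{smCE}(p,y):=\sup_{f\in\mathcal F_1}\sum_{t=1}^Tf(p_t)(y_t-p_t).$$

### 2.2 Three finite-state protocols

In each protocol there is a set of $N$ states, with a specified initial state $s_1$. All rules may depend on $t$ and $T$, and computation is unrestricted.

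A *deterministic* forecaster announces $p_t=F_t(s_t)$ and moves to $s_{t+1}=\Gamma_t(s_t,y_t)$. Let $V^{\rm det}_{T,N}$ be the infimum, over these forecasters, of the largest distance on any string.

A *behavioral* forecaster draws $p_t\sim K_t(\cdot\mid s_t)$ and moves to $s_{t+1}=\Gamma_t(s_t,p_t,y_t)$, where $\Gamma_t$ is Borel. The adversary chooses $y_t$ as a Borel function of the earlier forecasts and outcomes. It can thus compute $s_t$, but it does not see $p_t$. Let $V^{\rm beh}_{T,N}$ be the minimax expected distance.

A *seeded* forecaster is a deterministic $N$-state forecaster drawn at random before play. The seed specifying its rules is not charged as memory, and the adversary fixes a string without seeing the seed. Let $V^{\rm seed}_{T,N}$ be the minimax expected distance.

Fixing all coin tosses in advance turns any randomized $N$-state machine, including one with a hidden state, into a seeded forecaster. Hence

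$$V^{\rm seed}_{T,N}\le V^{\rm beh}_{T,N}\le V^{\rm det}_{T,N}.\tag{2.1}$$

### 2.3 Main minimax theorems

The first theorem determines two of the values over the whole parameter range.

**Theorem 2.1** (Memory–distance tradeoffs). *For all integers $T,N\ge1$,*

$$V^{\rm det}_{T,N}=\Theta\Big(\sqrt T+\frac T{\sqrt N}\Big),\qquad V^{\rm beh}_{T,N}=\Theta\Big(\sqrt T+\frac TN\Big).$$

*Both upper bounds are attained by rules that do not depend on $t$.*

The second theorem treats the two ends of the seeded tradeoff.

**Theorem 2.2** (Private seed and fixed string). *For all integers $T,N\ge1$,*

$$V^{\rm seed}_{T,N}=\Omega\Big(\sqrt T+\frac{T^{5/8}}{N^{1/4}}+\frac T{N^2}\Big).$$

*For $N\ge4$,*

$$V^{\rm seed}_{T,N}\le\frac{6T}{(N-3)^2}+O_N(\sqrt T).$$

As $T\to\infty$, the optimal distances per round in the three protocols therefore have orders $N^{-1/2}$, $N^{-1}$, and $N^{-2}$. At the minimax rate, the two randomized protocols agree.

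**Corollary 2.3** (Memory at the minimax rate). *There is an absolute constant $C_0$ with the following property. For $C\ge C_0$, the least $N$ for which the minimax value is at most $C\sqrt T$ is $\Theta_C(T)$ in the deterministic protocol and $\Theta_C(\sqrt T)$ in both randomized protocols.*

This follows from the two theorems and (2.1), since $T^{5/8}N^{-1/4}=\sqrt T\,(\sqrt T/N)^{1/4}$.

**Corollary 2.4** (Horizon-free guarantee). *One deterministic forecaster has distance $O(\sqrt T)$ on every prefix of every outcome sequence, where $T$ is the prefix length. Through round $T$, it uses $O(\log(T+1))$ bits, including its clock, and $O(1)$ integer operations per round.*

## 3 Related work

The closest earlier results concern either calibration without a memory constraint or finite-state prediction under a different loss.

**Calibration and memory.** The lower bounds in [10, 14] use affine witnesses, as ours do, but they do not depend on memory. Ji and Gu [10] also settle the fixed-string question left open in [14]. Foster and Hart construct smoothly calibrated forecasters with finite recall [9]. Mannor, Shamma, and Arslan show that a recency-weighted average is weakly calibrated for binary outcomes [12]. The upper bounds in Theorem 2.1 are quantitative, rounded versions of that observation.

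**Finite-state prediction.** Meron and Feder study time-invariant $N$-state machines competing with constant predictors under squared loss [13]. For deterministic machines, they bound the long-run regret per round between $\Omega(N^{-4/5})$ and $O(N^{-2/3})$. They use threshold sequences and rounded moving averages, both of which appear below.

This regret is at most four times the calibration distance, because $(y-p)^2-(y-\theta)^2\le2(\theta-p)(y-p)$. Their lower bound therefore gives distance $\Omega(N^{-4/5})$ per round for machines without a clock. Their upper bound shows that this comparison cannot yield our $\Omega(N^{-1/2})$.

Leighton and Rivest obtain mean squared error $\Theta(1/N)$ for estimating a coin's bias with a time-invariant randomized machine [11]. Our behavioral forecaster uses the birth–death chain from that literature.

**Branching programs.** Wang proves a linear width lower bound for deterministic approximate counting [16], building on state labels of Ajtai et al. [1]. We borrow the ideas of labeling a state by the least count that reaches it and averaging over a target count. In our setting the increments are chosen by the forecaster, and the main task is to find a statistic that the adversary can still control.

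Lemma 5.4 uses a probability-weighted form of the pairwise-distance potential of Braverman, Rao, Raz, and Yehudayoff [5]. It is also related to the coin-problem bounds of Braverman, Garg, and Zamir [4]. Our seeded construction adapts Cover's device of waiting for a rare pattern with a clock [7] and Drucker's random choice of time scale [8].

## 4 Calibration witnesses

We collect the three known inequalities used in the proofs. First, for Lipschitz $f$ [14, Lemma 4.1],

$$\Big|\sum_tf(p_t)(y_t-p_t)\Big|\le\big(\operatorname{Lip}(f)+\|f\|_\infty\big)\operatorname{CalDist}(p,y).$$

Indeed, the sum vanishes on $\mathcal C(y)$, and each summand is Lipschitz in $p_t$ with the displayed constant. We need only the scores

$$X:=\sum_t(y_t-p_t),\qquad Q_\theta:=\sum_t(\theta-p_t)(y_t-p_t).$$

For every $\theta\in[0,1]$,

$$|X|\le\operatorname{CalDist}(p,y),\qquad Q_\theta\le\big(1+\max\{\theta,1-\theta\}\big)\operatorname{CalDist}(p,y).\tag{4.1}$$

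These bounds hold on each path, so $\theta$ may be random.

Second, Theorem 2 of [15] and Theorem 7.3 of [3] together give, for all $p$ and $y$,

$$\operatorname{CalDist}(p,y)\le2\operatorname{smCE}(p,y)+O(\sqrt T).\tag{4.2}$$

Third, for every $T\ge1$ and every randomized forecaster, some fixed string forces expected distance at least $9\sqrt T/310$ [10, Corollary 4.3]. In particular,

$$V^{\rm seed}_{T,N}\ge\frac9{310}\sqrt T.\tag{4.3}$$

By (2.1), this supplies the $\sqrt T$ term in all our lower bounds.

## 5 The finite-state lower bounds

We begin with the deterministic bound, which is the main result. The behavioral bound is a short companion argument. The seeded bound requires a separate construction.

### 5.1 Deterministic forecasters

**Theorem 5.1** (Deterministic lower bound). *For all $T,N\ge1$, we have $V^{\rm det}_{T,N}\ge10^{-7}\,T/\sqrt N$.*

Fix a deterministic forecaster, a number $\theta\in[1/3,2/3]$, and a block of $H\ge1$ consecutive rounds. Put $w:=1/(24H)$.

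A pair $(t,s)$, with $t$ in the block, is *near* if $|F_t(s)-\theta|<9w$. The block is *sparse* if it has at most $H^2/10240$ near pairs. A round with forecast $p$ and outcome $y$ is *admissible* if

$$y=\mathbf 1\{p<\theta+\sigma w\}\quad\text{for some }\sigma\in\{-1,1\}.$$

A path is admissible if all its rounds are. In the following lemma, $X$ and $Q_\theta$ are summed over the block only.

**Lemma 5.2** (Gain or merge). *From every entering state of a sparse block, at least one of the following holds.*

*(i) Some admissible path through the block has $Q_\theta\ge1/768$.*

*(ii) Two admissible paths through the block end in the same state, and their values of $X$ differ by at least $1/96$.*

*Moreover, every admissible path through the block has $Q_\theta\ge-1/24$.*

*Proof.* We define a counter that the adversary can steer. If both alternatives fail, the final state nearly determines the counter, and we show that this needs many near pairs.

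*One-round inequalities.* For an admissible round with sign $\sigma$, set

$$u:=\frac{p-\theta}w,\qquad \kappa:=-u(y-p),\qquad \Delta:=y-p+\frac u8.$$

Thus $Q_\theta=w\sum\kappa$. Both thresholds lie in $[1/4,3/4]$, so $|y-p|\ge1/4$. The choice of $y$ then gives

$$\kappa+\sigma(y-p)=(\sigma-u)(y-p)\ge\tfrac14|\sigma-u|.\tag{5.1}$$

In particular, $\kappa\ge-1$, which proves the last assertion of the lemma. Since $\sigma u\ge1-|\sigma-u|$, inequality (5.1) also gives

$$\kappa+\sigma\Delta\ge\tfrac18.\tag{5.2}$$

If $|u|>1$, then $u$ and $y-p$ have opposite signs, so $\kappa\ge|u|/4$. Using $|\Delta|\le1+|u|/8$, we obtain

$$\kappa-|\Delta|\ge\tfrac18\quad\text{if }|u|\ge9,\qquad |\Delta|\le\tfrac{17}8\quad\text{if }|u|<9.\tag{5.3}$$

*The final state nearly determines the counter.* Suppose that (i) and (ii) both fail. Every admissible path through the block then satisfies

$$\sum\kappa<\frac1{768w}=\frac H{32}.\tag{5.4}$$

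By (5.1), $|u|\le4\kappa+5$, so $\sum|u|<6H$. Write $U:=\sum u$, and define the counter

$$\xi:=\sum\Delta=X+\frac U8.$$

If the path contains $k$ ones, then $X=k-\theta H-wU$.

Take two admissible paths through the block with the same final state, and mark the second by primes. Then

$$|k-k'|\le|X-X'|+w|U-U'|<\tfrac1{96}+\tfrac12<1.$$

Hence $k=k'$ and $X-X'=-w(U-U')$. It follows that $|U-U'|<H/4$ and

$$|\xi-\xi'|=\big(\tfrac18-w\big)|U-U'|<\frac H{32}.\tag{5.5}$$

*Steering toward a target.* For $0\le j\le H$, let $a_j(s)$ be the minimum of $\sum\Delta$ over admissible $j$-round paths from the entering state to $s$. This label is defined whenever such a path exists.

Fix $x\in[0,H/32]$. We construct an admissible path with states $v_0,\dots,v_H$, where $v_0$ is the entering state. Put $z_j:=a_j(v_j)-x$. In round $j$, use $\sigma_j=1$ if $z_{j-1}<0$, and use $\sigma_j=-1$ otherwise.

A minimizing path to $v_{j-1}$ can be extended by this same round, with the same increment $\Delta_j$. Therefore

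$$z_j=z_{j-1}+\Delta_j-e_j\qquad\text{with }e_j\ge0.$$

Telescoping and (5.5) give

$$\sum_{j=1}^He_j=\xi-a_H(v_H)<\frac H{32}.\tag{5.6}$$

Our choice of sign makes $z_{j-1}=-\sigma_j|z_{j-1}|$, so

$$|z_{j-1}+\Delta_j|=|z_{j-1}|-\sigma_j\Delta_j+2\big(\sigma_j\Delta_j-|z_{j-1}|\big)_+.$$

When $|u_j|<9$, combine this identity with (5.2) and the second part of (5.3). When $|u_j|\ge9$, use the triangle inequality and the first part of (5.3). Since $|z_j|\le|z_{j-1}+\Delta_j|+e_j$, both cases give

$$\kappa_j+|z_{j-1}|-|z_j|+e_j\ \ge\ \tfrac18-2\big(\tfrac{17}8-|z_{j-1}|\big)_+\mathbf 1\{|u_j|<9\}.\tag{5.7}$$

By (5.4), (5.6), and $|z_0|=x$, the left sides of (5.7) sum to less than $3H/32$. The subtracted terms on the right therefore sum to more than $H/32$.

*Averaging over the target.* Number the rounds of the block by $j=1,\dots,H$. Define

$$\Lambda(x):=\sum_{(j,s)}2\big(\tfrac{17}8-|a_{j-1}(s)-x|\big)_+,$$

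where the sum runs over all near pairs for which $a_{j-1}(s)$ is defined. The labels do not depend on $x$, and we have shown that $\Lambda(x)>H/32$ throughout $[0,H/32]$. Each summand has integral $2(17/8)^2<10$ over the real line. There are therefore more than $(H/32)^2/10=H^2/10240$ near pairs, contradicting sparsity. □

*Proof of Theorem 5.1.* Fix a forecaster with worst-case distance $D$, and put $H:=\lceil216\sqrt N\rceil\le217\sqrt N$. If $T<H$, the claim follows from (4.3). Otherwise, form $B:=\lfloor T/H\rfloor\ge T/(2H)$ consecutive blocks.

Choose $\theta$ uniformly from $[1/3,2/3]$. Each pair is near with probability at most $54w$, so a block has at most $9N/4$ near pairs in expectation. By Markov's inequality, it fails to be sparse with probability at most $23040N/H^2<1/2$. Fix a $\theta$ for which at least $B/2$ blocks are sparse.

We build two strings $y^+$ and $y^-$ that reach the same state at every block boundary.

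- In a sparse block where (i) holds from the common entering state, both strings use the path from (i). Let $B_1$ count these blocks.
- In every other sparse block, they use the two paths from (ii), with the larger value of $X$ assigned to $y^+$. Let $B_2$ count these blocks.
- In all remaining rounds, both use $y_t=\mathbf 1\{p_t<\theta\}$. These rounds contribute nonnegatively to $Q_\theta$.

Lemma 5.2 and (4.1) yield

$$2D\ge X(y^+)-X(y^-)\ge\frac{B_2}{96},\qquad \frac53D\ge Q_\theta(y^+)\ge\frac{B_1}{768}-\frac{B_2}{24}.$$

Thus $B_2\le192D$ and $B_1\le1280D+32B_2\le7424D$. Since $B_1+B_2\ge B/2$,

$$D\ge\frac B{15232}\ge\frac T{15232\cdot434\sqrt N}>10^{-7}\frac T{\sqrt N}.\qquad\square$$

### 5.2 Behavioral forecasters

A public state leaves only $N$ possible conditional means in each round. The adversary places its threshold away from them.

**Proposition 5.3** (Behavioral lower bound). *For all $T,N\ge1$, we have $V^{\rm beh}_{T,N}\ge T/(64N)$.*

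*Proof.* Let $\mu_t(s)$ be the mean of $K_t(\cdot\mid s)$, and put $d_t(\theta):=\min_s|\theta-\mu_t(s)|$. For $\theta$ uniform on $[1/4,3/4]$, we have $\mathbb P(d_t(\theta)\le r)\le4Nr$. Hence $\mathbb E\,d_t(\theta)\ge1/(8N)$. Fix $\theta$ in this interval with $\sum_td_t(\theta)\ge T/(8N)$.

Write $\mu:=\mu_t(s_t)$ and play $y_t=\mathbf 1\{\mu<\theta\}$. Conditionally on the public history,

$$\mathbb E\big[(\theta-p_t)(y_t-p_t)\big]=(\theta-\mu)(y_t-\mu)+\operatorname{Var}(p_t)\ge\tfrac14d_t(\theta).$$

Summing and applying (4.1) proves the claim. □

### 5.3 Seeded forecasters

The next lemma shows that a machine can be very sensitive to a coin's bias only if it spends many steps in individually unlikely states.

**Lemma 5.4** (Sensitivity). *A deterministic finite-state machine, with a fixed initial state and time-dependent transitions, reads $\ell$ independent $\operatorname{Bernoulli}(r)$ bits. It outputs a function $\varphi\in[-h,h]$ of its final state. Let $\Phi(r):=\mathbb E\varphi$, and let $\nu_j(s)$ be the probability of state $s$ before step $j$. For $r\in[1/8,7/8]$ and $\tau>0$,*

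$$|\Phi'(r)|\le\frac{10h}\tau+h\sqrt{10W},\qquad\text{where}\quad W:=\sum_{j=1}^\ell\sum_s\nu_j(s)\mathbf 1\{\nu_j(s)<\tau\}.$$

*Proof.* Let $g_j(s)$ be the expected output when the machine is started in $s$ before step $j$, with $g_{\ell+1}:=\varphi$. Put

$$d_j(s):=g_{j+1}(\Gamma_j(s,1))-g_{j+1}(\Gamma_j(s,0)).$$

Differentiating with respect to one bit's bias at a time gives $\Phi'(r)=\sum_{j,s}\nu_j(s)d_j(s)$. The process $g_j(s_j)$ is a martingale, so

$$r(1-r)\sum_{j,s}\nu_j(s)d_j(s)^2=\operatorname{Var}(\varphi)\le h^2.\tag{5.8}$$

Now take two independent runs, with states $s_j$ and $s_j'$. The process $|g_j(s_j)-g_j(s'_j)|$ is a submartingale bounded by $2h$. If both runs are in state $s$ before step $j$, its value is zero and its next value has conditional mean $2r(1-r)|d_j(s)|$. Consequently,

$$2r(1-r)\sum_{j,s}\nu_j(s)^2|d_j(s)|\le2h.\tag{5.9}$$

We have $r(1-r)>1/10$. By (5.9), the terms with $\nu_j(s)\ge\tau$ contribute at most $10h/\tau$ to $|\Phi'(r)|$. By (5.8) and Cauchy–Schwarz, the others contribute at most $h\sqrt{10W}$. □

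**Theorem 5.5** (Seeded lower bounds). *For all $T,N\ge1$,*

$$V^{\rm seed}_{T,N}\ge\max\Big\{\frac T{24N^2},\ \frac{T^{5/8}}{115200\,N^{1/4}}\Big\}.$$

*Proof.* Suppose a seeded forecaster has expected distance at most $D$ on every string.

For the first bound, draw $\theta$ uniformly from $[0,1]$ and use independent $\operatorname{Bernoulli}(\theta)$ outcomes. Then $\mathbb EQ_\theta=\sum_t\mathbb E(\theta-p_t)^2$. Given the seed, $p_t$ has at most $N$ possible values, so $\mathbb P(|\theta-p_t|\le r)\le2Nr$. Integration gives $\mathbb E(\theta-p_t)^2\ge1/(12N^2)$, and (4.1) yields $D\ge T/(24N^2)$.

For the second bound, put

$$B:=\lceil2N^{1/4}T^{3/8}\rceil\le3N^{1/4}T^{3/8}.$$

If $B>T$, then $T^{5/8}/N^{1/4}<3$ and (4.3) suffices. Otherwise, set $n:=\lfloor T/B\rfloor\ge T/(2B)$ and $h:=1/(8\sqrt B)$. It is enough to derive a contradiction from

$$D\le\frac T{38400B}.\tag{5.10}$$

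*A drifting coin.* Independently draw $r_0$ uniformly from $[3/8,5/8]$ and $J_1,\dots,J_B$ uniformly from $[-h,h]$. Define

$$A_b:=\{r_0,\dots,r_{b-1}\in[1/4,3/4]\},\qquad r_b:=r_{b-1}+J_b\mathbf 1_{A_b}.$$

This is a martingale in $[1/8,7/8]$. Kolmogorov's inequality gives $\mathbb P(A_b^c)\le64Bh^2/3=1/3$. On $A_b$, we have $r_b=r_0+J_1+\dots+J_b$, and this sum has density at most $4$. Hence, conditionally on $A_b$, the density of $r_b$ is at most $6$.

Given these parameters, draw the outcomes independently, with mean $r_b$ in the $b$th block of $n$ rounds and mean $r_B$ in any leftover rounds. For a round with mean $r_b$,

$$\mathbb E\big[(r_B-p_t)(y_t-p_t)\big]=\mathbb E\big[(r_B-p_t)(r_b-p_t)\big]=\mathbb E(r_b-p_t)^2.$$

By (4.1), these mean squared errors sum to at most $2D$. Fix a seed for which their sum is still at most $2D$, and then a block $b$ contributing at most $2D/B$. Write $\mathbb E'$ for expectation conditional on $A_b$. By (5.10),

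$$\sum_{t\text{ in block }b}\mathbb E'(r_b-p_t)^2\le\frac{3D}B\le\frac{nh^2}{100}.\tag{5.11}$$

Choose a round $k$ in this block with $\mathbb E'(r_b-p_k)^2\le h^2/100$.

*Tracking requires sensitivity.* Let $\mathcal G$ be generated by $r_0,\dots,r_{b-1}$ and the outcomes before block $b$. It determines $A_b$ and the entering state, and it is independent of $J_b$.

Given $\mathcal G$, let $\varphi$ be $p_k-r_{b-1}$ clipped to $[-h,h]$. Define $\Phi$ as in Lemma 5.4, using the rounds of the block that precede $k$. On $A_b$, we have $|\varphi-J_b|\le|p_k-r_b|$. Jensen's inequality therefore gives

$$\mathbb E'\big(\Phi(r_b)-J_b\big)^2\le\frac{h^2}{100}.$$

On $A_b$, the conditional standard deviation of $\Phi(r_b)$ given $\mathcal G$ is at most half the oscillation of $\Phi$ on $[r_{b-1}-h,r_{b-1}+h]$. It is thus at most $h\,\mathbb E[\,|\Phi'(r_b)|\mid\mathcal G]$. The standard deviation of $J_b$ is $h/\sqrt3$. The triangle inequality for conditional standard deviations, followed by averaging, yields

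$$\mathbb E'|\Phi'(r_b)|\ge\frac1{\sqrt3}-\frac1{10}>\frac25.$$

Apply Lemma 5.4 at $r=r_b$ with $\tau:=100h$. By Jensen's inequality, $h\sqrt{10\,\mathbb E'W}\ge3/10$, so

$$\mathbb E'W\ge\frac9{1000h^2}.\tag{5.12}$$

*Sensitivity requires states.* Put $\rho:=2h^2\sqrt n$, and split the terms of $W$ according to whether the state's forecast is within $\rho$ of $r_b$. By the density bound, the expected number of such states in each round is at most $12\rho N$. Each contributes at most $\tau$. The total probability of the other states is bounded by (5.11) and Markov's inequality. Hence

$$\mathbb E'W\le12n\tau\rho N+\frac{nh^2}{100\rho^2}=2400\,n^{3/2}h^3N+\frac1{400h^2}.$$

Comparing with (5.12) gives

$$N\ge\frac1{400000\,n^{3/2}h^5}\ge\frac{32768}{400000}\cdot\frac{B^4}{T^{3/2}}>\frac{B^4}{16\,T^{3/2}}\ge N,$$

a contradiction. □

Together with (4.3), this completes all the lower bounds in Theorems 2.1 and 2.2.

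## 6 The finite-state upper bounds

By (4.2), it suffices to control smooth calibration error.

### 6.1 Two roundings of a moving average

Fix an integer $m\ge1$. Both forecasters start at $p_1=0$ and use the update

$$p_{t+1}=p_t+\frac{y_t-c_t}m,\tag{6.1}$$

where $c_t\in[0,1]$ is a rounding of $p_t$.

The deterministic forecaster takes $c_t$ to be a nearest multiple of $1/m$, with ties rounded down. Its state is the integer $i=m^2p_t$, which moves to $i+my_t-mc_t$. For $0\le i\le m^2$, the number $i/m$ lies between the integers $m-(m^2-i)$ and $i$. So does its rounding $mc_t$. The state therefore stays in $\{0,\dots,m^2\}$.

The behavioral forecaster draws $c_t\sim\operatorname{Bernoulli}(p_t)$ at the start of round $t+1$. Its forecasts stay in $\{0,1/m,\dots,1\}$, because $c_t=p_t$ at both endpoints. Its state is the previous pair $(p_t,y_t)$, initially $(0,0)$, so it has $2(m+1)$ states.

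**Proposition 6.1** (Rounded averages). *The deterministic forecaster has $\operatorname{smCE}\le m+T/m$ on every string. The behavioral forecaster has $\mathbb E\operatorname{smCE}\le m+T/(2m)+\sqrt T$ against every past-adaptive adversary.*

*Proof.* Let $f\in\mathcal F_1$, and let $G$ be an antiderivative of $f$. Since $|p_{t+1}-p_t|\le1/m$,

$$f(p_t)(p_{t+1}-p_t)\le G(p_{t+1})-G(p_t)+\frac1{2m^2}.$$

Multiplying by $m$, summing, and using (6.1) gives

$$\sum_tf(p_t)(y_t-p_t)\le m+\frac T{2m}+\sum_tf(p_t)(c_t-p_t).\tag{6.2}$$

In the deterministic case, the last sum is at most $T/(2m)$.

In the behavioral case, put $M(z):=\sum_t\mathbf 1\{p_t\le z\}(c_t-p_t)$. For fixed $z$, this is a sum of martingale differences with total variance at most $T/4$. The last sum in (6.2) equals

$$f(1)M(1)-\int_0^1f'(z)M(z)\,dz\le|M(1)|+\int_0^1|M(z)|\,dz.$$

The right side does not depend on $f$ and has expectation at most $\sqrt T$. □

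For $N\ge4$, take $m=\min\{\lfloor\sqrt{N-1}\rfloor,\lceil\sqrt T\rceil\}$ in the deterministic case and $m=\min\{\lfloor N/2\rfloor-1,\lceil\sqrt T\rceil\}$ in the behavioral case. For $N<4$, use $\operatorname{CalDist}\le T$. This completes the proof of Theorem 2.1.

### 6.2 Guessing a sample with the seed

The next construction shows that the term $T/N$ does not extend to the seeded protocol.

**Proposition 6.2** (Seeded upper bound). *For all integers $m,T\ge1$, there is a seeded forecaster with $m+3$ states such that, on every fixed string,*

$$\mathbb E\operatorname{smCE}\le\frac{3T}{m^2}+O_m(\sqrt T).$$

*Proof.* Put $k:=m^2$, $b:=m^22^k$, and $R:=m^6$. Forecasting $0$ on fewer than $b^R$ final rounds costs $O_m(1)$, so assume that $b^R$ divides $T$.

The seed selects $j$ uniformly from $\{1,\dots,R\}$. Divide the horizon into blocks of length $L:=b^j$, and divide each block into $b$ consecutive children of equal length. The forecaster restarts in each block with independent seed data.

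*The forecaster.* For each child, the seed supplies $k$ independent uniform positions in that child and an independent uniform guess in $\{0,1\}^k$. The forecaster announces $0$ and checks the guessed bits as the positions arrive. This needs two states, recording whether a mismatch has occurred in the current child.

At the end of the first child whose guess is entirely correct, the forecaster takes the mean of that guess. It rounds this mean without bias to an adjacent multiple $P$ of $1/m$, using the seed. It then stores $P$ and announces it for the rest of the block. This needs $m+1$ further states. The sample is never stored, since it equals a part of the seed.

*One block.* Let $a$ be the mean outcome in the block, and let $a_i$ be the mean in child $i$. Put $v:=b^{-1}\sum_i(a_i-a)^2$. Let $I$ be the index of the first successful child, with $I=\infty$ if there is none.

Each guess succeeds with probability $2^{-k}$ whatever the sample is. Thus $I$ is independent of the samples, $\mathbb P(I=i)\le2^{-k}$ for $i\le b$, and $\mathbb E\min\{I,b\}\le2^k$. Given $I=i\le b$, the forecast $P$ has mean $a_i$ and variance at most $1/(4k)+1/(4m^2)=1/(2m^2)$. For $f\in\mathcal F_1$, it follows that

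$$\mathbb E\big[f(P)(a-P)\mid I=i\big]\le|a-a_i|+\mathbb E\big[(f(P)-f(a_i))(a_i-P)\mid I=i\big]\le|a-a_i|+\frac1{2m^2}.$$

By Cauchy–Schwarz,

$$\sum_{i\le b}\mathbb P(I=i)\,|a-a_i|\le\sqrt{2^{-k}bv}=m\sqrt v.$$

Compare the block's actual score with $Lf(P)(a-P)$ when $I\le b$, and with zero otherwise. The difference is at most $2L\min\{I,b\}/b$, whose expectation is at most $2L/m^2$. The expected score of the block is therefore at most

$$L\Big(\frac5{2m^2}+m\sqrt v\Big),\tag{6.3}$$

uniformly in $f$.

*Averaging over scales.* Let $S_j$ be the average of the squared means of the blocks of length $b^j$. The average of $v$ over these blocks is $S_{j-1}-S_j$, and $S_0-S_R\le1/4$. Averaged over blocks and over $j$, the quantity $m\sqrt v$ is thus at most $m/\sqrt{4R}=1/(2m^2)$. The sum of (6.3) over all blocks consequently has mean at most $3T/m^2$.

*Taking the supremum.* Let $Z\in\mathbb R^{m+1}$ list the total residuals at the grid values. Given $j$, it is a sum of $T/L$ independent vectors of Euclidean norm at most $L$. Hence

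$$\mathbb E\big\|Z-\mathbb E[Z\mid j]\big\|_1\le\sqrt{(m+1)Tb^R}=O_m(\sqrt T).$$

The score of every $f\in\mathcal F_1$ differs from its conditional mean by at most $\|Z-\mathbb E[Z\mid j]\|_1$. This proves the proposition. □

Taking $m=N-3$ and applying (4.2) completes the proof of Theorem 2.2.

## 7 Removing knowledge of the horizon

We use dyadic restarts, as in [6, 14].

*Proof of Corollary 2.4.* On rounds $2^k,\dots,2^{k+1}-1$, restart the deterministic forecaster of Section 6.1 with $m=2^{\lfloor k/2\rfloor}$. By Proposition 6.1 and (4.2), every prefix of this epoch has distance $O(2^{k/2})$. A concatenation of calibrated sequences is calibrated, so the distance through round $T$ is at most

$$\sum_{k\le\log_2T}O(2^{k/2})=O(\sqrt T).$$

The algorithm stores a constant number of integers of size $O(T)$. Each update or restart takes a constant number of integer operations. □

By Corollary 2.3, the logarithmic memory cannot be reduced by more than a constant factor.

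## 8 Discussion and open directions

With unrestricted memory, the three protocols all have minimax value $\Theta(\sqrt T)$. With $N$ states, their long-run exponents in $N$ are $1/2$, $1$, and $2$. The deterministic obstruction already appears for the overall bias together with one affine test.

Three questions remain. First, the seeded value is undetermined at intermediate horizons: Proposition 6.2 needs $T$ exponential in a power of $N$, and we do not claim that the term $T^{5/8}/N^{1/4}$ is tight when $N\ll\sqrt T$. Second, Proposition 5.3 uses the public state. We do not know whether its bound holds for clocked machines with a hidden state and fresh coins that cannot be reread. Third, our constants are not optimized, and the leading constant in the deterministic tradeoff is open.
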